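# The Complexity of Sensitivity Analysis and Parameter Tuning with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Establishing how far the joint variation of many parameters can move the output of a probabilistic network is NP$^{PP}$-hard in general, and NP-hard for polytrees. We study this problem when an error of $\epsilon$ times the largest attainable effect is allowed, however small that effect is. Our results cover any number of parameters, arbitrary evidence, and bounds on the Euclidean, Kullback-Leibler or Chan-Darwiche distance. They assume that the varied probabilities stay positive, and they let the distance bound be exceeded by a factor $1+\epsilon$.

Under these conditions, both analysis and tuning take time polynomial in the input size and $1/\epsilon$, given an oracle for inference. Conversely, estimating the range of an output within any constant factor is as hard as inference. No oracle is needed if the treewidth, the number of values per variable and the number of output constraints are fixed. For the range of a posterior probability without a distance bound, positivity is not required, and we obtain a fully polynomial approximation scheme for fixed treewidth and domain size.

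## 1 Introduction

The numbers in a probabilistic network are rarely known precisely, and much work has gone into finding out when this matters [8, 9, 11]. A sensitivity analysis asks how much an output probability can change when the parameters move within plausible intervals. Parameter tuning asks for a change, preferably a small one, that gives the output a required value.

Both questions are well understood for a single parameter and for a single conditional probability table (CPT). For variation across many tables, the available methods are exponential in the number of tables [9], or partition the parameter space, which has proved feasible for about eight parameters [17]. Kwisthout and Van der Gaag [13] explained this state of affairs by showing that a family of tuning problems is NP$^{PP}$-hard, and NP-hard for polytrees. Inference itself is PP-complete in general and easy for polytrees, so the search over parameters adds a level of hardness in both cases. They concluded that tractability requires easy inference as well as few parameters.

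In this paper we ask whether this extra level survives approximation. An analysis should report the size of an effect with a small *relative* error. Effects are differences of probabilities, and they can be exponentially smaller than those probabilities, as happens at the far end of a noisy chain. Approximating the two probabilities separately then tells us nothing.

We prove two main results. Both concern instances in which the varied probabilities stay positive, and both allow a slack of $1+\epsilon$ in the distance bound, if there is one.

- For arbitrary networks, approximate analysis and tuning reduce in polynomial time to inference (Theorem 3). Estimating the range of an output is in fact equivalent to inference (Theorem 4).
- For fixed treewidth, domain size and number of constraints, both problems are solvable in time polynomial in the input size and $1/\epsilon$ (Theorem 7).

The number of parameters is unrestricted, the evidence may be arbitrarily unlikely, and all three distance measures from [13] are covered. To our knowledge, no polynomial-time scheme was known for the distance-bounded problems on these networks, nor for the range with relative error.

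Section 2 introduces our notation and discusses earlier work, and Section 3 collects the complexity results that we use. The problems are defined in Section 4. Section 5 treats general networks, and Section 6 treats restricted instances and the limits of our results. We conclude in Section 7.

## 2 Sensitivity analysis and tuning

We consider a network with $n$ variables and explicitly listed CPTs. A *row* $\rho$ consists of a variable and a configuration of its parents. Each row comes with a nonempty polytope $K_\rho$ of distributions, given by rational linear inequalities. A row that is not varied has a single point for its polytope. Intervals for some parameters in a row, with proportional covariation of the others, also give such a polytope. We write $\mathbf X$ for the set of varied parameters; their values determine the rows.

A *setting* $\mathbf x$ picks a point $x_\rho\in K_\rho$ for every row, with entries $x_{\rho a}$, and defines a joint distribution $\Pr_{\mathbf x}$. The assessed setting $\mathbf x^0$ is rational and is part of the input. We compare the two members of a *pair* $\mathbf p=(\mathbf x,\mathbf x')$. In a *free* instance both are arbitrary settings, as in [13]. In an *anchored* instance we require $\mathbf x'=\mathbf x^0$, as in [9, 17]. In either case $(x_\rho,x'_\rho)$ ranges over a polytope $P_\rho$, independently for each row.

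An instance is *regular* if each entry is either zero throughout $K_\rho$ or positive throughout $K_\rho$. Deterministic tables are therefore permitted, but a parameter is never varied to or from zero. The same convention is used in [17]. We write $\beta$ for the least value that a positive entry can take; it may be exponentially small. In a regular instance all settings have the same support. We ignore the zero entries, let $\omega$ range over the joint value assignments in the support, and assume that all evidence has positive probability. This probability is then at least $\beta^n$.

The Euclidean distance $D_E(\mathbf p)$ is the length of the vector of differences $x_{\rho a}-x'_{\rho a}$ over the parameters in $\mathbf X$. For the other two distances we use, for $u,v>0$, the functions

$$\phi(u,v)=\ln\frac uv=(u-v)\int_0^1\frac{dt}{tu+(1-t)v},$$

$$\psi(u,v)=u\ln\frac uv-u+v=(u-v)^2\int_0^1\frac{(1-t)\,dt}{tu+(1-t)v}.\tag{1}$$

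The integral forms follow from Taylor's formula around $u=v$. An assignment $\omega$ selects one row from each CPT, written $\rho\sim\omega$, and one entry from that row. Let $\Phi(\omega)$ be the sum of $\phi(x_{\rho a},x'_{\rho a})$ over the $n$ selected entries, and let $\kappa_\rho=\sum_a\psi(x_{\rho a},x'_{\rho a})\ge0$. The Chan-Darwiche distance [10] and, by the chain rule, the Kullback-Leibler distance are

$$D_{CD}(\mathbf p)=\max_\omega\Phi(\omega)-\min_\omega\Phi(\omega),\qquad D_{KL}(\mathbf p)=\sum_\omega{\Pr}_{\mathbf x}(\omega)\sum_{\rho\sim\omega}\kappa_\rho.\tag{2}$$

For any possible event, the ratio of its probabilities under $\mathbf x$ and $\mathbf x'$ lies between $\min e^{\Phi}$ and $\max e^{\Phi}$. If the parent configuration of $\rho$ is possible, then $x_{\rho a}/x'_{\rho a}$ is a quotient of two such ratios. For these rows we thus have

$$|\phi(x_{\rho a},x'_{\rho a})|\le D_{CD}(\mathbf p).\tag{3}$$

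The closest earlier result is due to Mauá, de Campos and Zaffalon [15, 16]. They gave fully polynomial schemes for credal networks and influence diagrams of bounded treewidth and domain size, by grouping nonnegative messages on a logarithmic scale. Their error is measured against the optimal probability or utility, not against its range, and their problems have no distance bound. Relative error has also been obtained for the total variation distance between two *given* models [5], where the cancellation occurs in a sum and no parameters are chosen.

We borrow several tools. Approximating a maximum by a high moment is a familiar device [4, 12, 20]. We use the grouping of [15, 16] for denominators and distances. For the signed numerators we use barycentric spanners [3], in the manner of the kernels of Agarwal, Har-Peled and Varadarajan [2]. Grids on a simplex, with error relative to the range of a quadratic function, appear in [7].

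## 3 Complexity theory

We write $L$ for the length of an instance, and assume that $1/\epsilon$ is a positive integer. *Polynomial* will mean polynomial in $L$ and $1/\epsilon$. All our algorithms are deterministic.

The INFERENCE problem asks whether $\Pr(v)\ge q$ in a given network. It is PP-complete (see [13]), so an oracle for it lets us evaluate any #P function in polynomial time. Conversely, any probability in a network becomes a #P function after multiplication by the denominators of all entries. We need two further results, which involve the polynomial hierarchy PH.

- (Stockmeyer [18].) Any #P function can be approximated within a factor $1+\eta$, in time polynomial in the input length and $1/\eta$, with an oracle in PH.
- (Toda and Watanabe [19].) The number of accepting paths of a nondeterministic polynomial-time machine with an oracle in PH can be computed in polynomial time with an oracle in #P.

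We call a function $H$ *summable* if $H(y)=\sum_\sigma F(y,\sigma)$, where $\sigma$ ranges over the bit strings of some polynomial length, and $F$ is rational-valued and computable in polynomial time with an oracle in PH. Sums and products of polynomially many uniformly given summable functions are summable. So is the sum of a summable function over a set of strings of polynomial length that is decidable in PH.

With an INFERENCE oracle, a summable function can be evaluated in polynomial time within an additive error $2^{-b}$, for any polynomial $b$. To do so, round each term to a multiple of $2^{-b-|\sigma|}$. Then apply the result of Toda and Watanabe to the positive and the negative terms separately.

## 4 Problem definitions

A *contrast* is a function of a pair $\mathbf p=(\mathbf x,\mathbf x')$ of the form

$$\Delta(\mathbf p)={\Pr}_{\mathbf y}(\mathbf c_1\mid\mathbf e_1)-{\Pr}_{\mathbf y'}(\mathbf c_2\mid\mathbf e_2).$$

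Here each of $\mathbf y,\mathbf y'$ stands for either $\mathbf x$ or $\mathbf x'$, and $\mathbf c_i,\mathbf e_i$ are instantiations of sets of variables. For a distance $D\in\{D_E,D_{KL},D_{CD}\}$, the *range* of the contrast at distance $r$ is

$$R(r)=\sup\{|\Delta(\mathbf p)|:D(\mathbf p)\le r\}.$$

The supremum is over all real pairs. To impose no distance bound, we take $D=D_E$ and $r=L$.

APPROXIMATE ANALYSIS
**Instance:** A network with row polytopes, free or anchored; a distance $D$; a rational $r>0$; a contrast $\Delta$; and an accuracy $\epsilon$.
**Output:** A pair $\mathbf p$, together with the value $\Delta(\mathbf p)$, such that $D(\mathbf p)\le(1+\epsilon)r$ and $|\Delta(\mathbf p)|\ge(1-\epsilon)R(r)$.

APPROXIMATE TUNING
**Instance:** As above, but with contrasts $\Delta_1,\dots,\Delta_k$, whose ranges we denote by $R_j$, and rational thresholds $q_1,\dots,q_k$.
**Output:** A pair $\mathbf p$ with $D(\mathbf p)\le(1+\epsilon)r$ and $\Delta_j(\mathbf p)\ge q_j-\epsilon R_j((1+\epsilon)r)$ for all $j$. The answer *no* may be given instead, but only if no pair with $D\le r$ satisfies all constraints $\Delta_j\ge q_j$.

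These definitions give approximate versions of the problems in [13]:

- The *standard* contrast $\Pr_{\mathbf x}(c\mid\mathbf e)-\Pr_{\mathbf x'}(c\mid\mathbf e)$ in a free instance gives PARAMETER TUNING RANGE and its MINIMAL PARAMETER and MINIMAL CHANGE variants. For the symmetric distances $D_E$ and $D_{CD}$, the optimum of these problems is exactly $R(r)$. For $D_{KL}$, the range is the larger of the best increase and the best decrease.
- The standard contrast in an anchored instance gives PARAMETER TUNING.
- The contrast $\Pr_{\mathbf x}(c\mid\mathbf e_1)-\Pr_{\mathbf x}(c\mid\mathbf e_2)$ gives EVIDENCE PARAMETER TUNING RANGE.
- The requirement that a given value be a mode is a system of constraints $\Delta_j\ge0$. Up to the treatment of ties, this gives the MODE TUNING problems.

Throughout we write $\Delta_j=N_j/B_j$, where $B_j$ is the product of the two evidence probabilities. The numerator $N_j$ is a polynomial of total degree at most $2n$, and of degree at most two in each $(x_\rho,x'_\rho)$. For any polynomial $N$ of degree at most two and any convex combination of points $v_i$, polarization gives

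$$N\Big(\sum_i\lambda_iv_i\Big)=\sum_{i,l}\lambda_i\lambda_l\Big[2N\Big(\frac{v_i+v_l}2\Big)-\frac{N(v_i)+N(v_l)}2\Big].\tag{4}$$

## 5 Results for general networks

We will replace the search over pairs by a sum over pairs. Denominators and distances have to be evaluated inside this sum, but approximations from PH suffice for them. The numerators, which are subject to cancellation, are expanded into the sum exactly.

We first make the search space finite. Let the instance be regular, and let $\eta=\epsilon/(14k)$, with $k=1$ for APPROXIMATE ANALYSIS.

**Lemma 1.** *There is a polynomial $\ell$ with the following properties. Call a pair short if it can be written with $\ell$ bits, and let $M_j^0$ be the maximum of $|\Delta_j|$ over the short pairs with $D\le r$.*

*(a) Either $\Delta_j$ vanishes on all pairs, or $M_j^0\ge2^{-\ell}$.*

*(b) For every pair $\mathbf p$ there is a short pair $\tilde{\mathbf p}$ with $|D(\tilde{\mathbf p})-D(\mathbf p)|\le\eta r$ and $|\Delta_j(\tilde{\mathbf p})-\Delta_j(\mathbf p)|\le\eta M_j^0$ for all $j$.*

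*Proof.* Positive entries are at least $\beta\ge2^{-\mathrm{poly}}$, and $B_j\ge\beta^{2n}$. Hence $D$ and the $\Delta_j$ are Lipschitz in the maximum norm on the convex set of pairs, with a constant $\Lambda=2^{\mathrm{poly}}$.

Suppose that $N_j$ is nonzero at some pair. By applying (4) to one row at a time, we find a pair $\mathbf p^1$ with $N_j(\mathbf p^1)\ne0$ in which each row is a vertex of $P_\rho$ or the midpoint of two vertices. This pair has polynomial length. Put $\mathbf p^0=(\mathbf x^0,\mathbf x^0)$ and $\mathbf p^t=(1-t)\mathbf p^0+t\mathbf p^1$.

Then $N_j(\mathbf p^t)$ is a nonzero polynomial in $t$ of degree at most $2n$. It is therefore nonzero at one of $2n+1$ equally spaced points of $[0,\min(1,r/\Lambda)]$. At that point $D\le r$. Moreover, for some polynomial $\ell_0$, the pair has length at most $\ell_0$ and $|\Delta_j|\ge2^{-\ell_0}$. This proves (a) for any $\ell\ge\ell_0$.

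For (b), write each row of $\mathbf p$ as a convex combination of at most $\dim P_\rho+1$ vertices. Round the weights to dyadic numbers with sum one, such that no entry moves by more than $\eta\min(r,2^{-\ell_0})/\Lambda$. Polynomially many bits suffice for this. □

The next lemma turns summation into maximization.

**Lemma 2.** *Let $\mathcal A\subseteq\{0,1\}^\ell$ be decidable in PH, and let one of its members be known. Let $H$ be summable and nonnegative on $\mathcal A$. Suppose that its maximum $H^*$ on $\mathcal A$ is zero or at least $2^{-b}$, for a known polynomial $b$. With an INFERENCE oracle we can find, in polynomial time, a member of $\mathcal A$ at which $H\ge(1-\eta)H^*$.*

*Proof.* Let $\nu=\lceil2\ell/\eta\rceil$. For a prefix $\alpha$, let $Z(\alpha)$ be the sum of $H^\nu$ over the members of $\mathcal A$ that start with $\alpha$. This function is summable, so we can estimate it within $\frac18\,4^{-\ell}2^{-b\nu}$. Starting from the empty prefix, we repeatedly append the bit with the larger estimate.

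Suppose that $H^*>0$. We claim that $Z(\alpha)\ge4^{-|\alpha|}(H^*)^\nu$ throughout. This holds initially. If it holds for $\alpha$, then the estimation error is at most $Z(\alpha)/8$. One extension has value at least $Z(\alpha)/2$, so the chosen extension has value at least $Z(\alpha)/4$.

The final string thus belongs to $\mathcal A$ and has $H\ge4^{-\ell/\nu}H^*\ge(1-\eta)H^*$. If the final string is not in $\mathcal A$, then $H^*=0$ and we return the known member. □

**Theorem 3.** *For regular instances,* APPROXIMATE ANALYSIS *and* APPROXIMATE TUNING *can be solved in polynomial time with an oracle for* INFERENCE. *This holds for each of the three distances and for any number of constraints.*

*Proof.* For a short pair we can compute, with an oracle in PH, an estimate $\tilde D$ with $|\tilde D-D|\le\eta(D+r)$. For $D_E$ this is immediate. For $D_{CD}$ we approximate the logarithms and find the two extremes in (2) with an NP oracle. The distance $D_{KL}$ equals $\sum_\rho\Pr_{\mathbf x}(\rho)\kappa_\rho$, where $\Pr_{\mathbf x}(\rho)$ is the probability of the parent configuration. Its terms are nonnegative, so Stockmeyer's approximation of these probabilities suffices.

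Let $\mathcal A$ consist of the encodings of short pairs with $\tilde D\le(1+\epsilon/2)r$. This set contains all short pairs with $D\le(1+\eta)r$, including $\mathbf p^0$, and it contains no pair with $D>(1+\epsilon)r$. Put $M_j=\max_{\mathcal A}|\Delta_j|$. By Lemma 1,

$$R_j(r)/(1+\eta)\le M_j\le R_j((1+\epsilon)r).$$

Stockmeyer's result also gives a rational number $h_j(\mathbf p)$ with $|h_j(\mathbf p)B_j(\mathbf p)-1|\le\eta$. We define $g_j=h_jN_j$, so that

$$|g_j-\Delta_j|\le\eta|\Delta_j|.$$

The numerator is a signed sum of products $\Pr_{\mathbf y}(\omega)\Pr_{\mathbf y'}(\omega')$ over pairs of assignments. Hence $g_j$ is summable.

*Analysis.* We apply Lemma 2 to $H=g_j^2$; Lemma 1(a) supplies the required lower bound. We obtain $\mathbf p_j\in\mathcal A$ with

$$|\Delta_j(\mathbf p_j)|\ge\frac{(1-\eta)^2}{1+\eta}M_j\ge(1-3\eta)M_j\ge(1-4\eta)R_j(r).$$

The oracle gives us the exact value of $\Delta_j(\mathbf p_j)$. This solves APPROXIMATE ANALYSIS.

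*Tuning.* Put $\mu_j=2|\Delta_j(\mathbf p_j)|$. Then $(1+\eta)M_j\le\mu_j\le2M_j$, and so $|g_j|\le\mu_j$ on $\mathcal A$. If $\mu_j=0$, then $\Delta_j$ vanishes identically. In that case we answer *no* if $q_j>0$, and otherwise drop the constraint. For each remaining constraint we define on $[-1,1]$ the penalty

$$\theta_j(y)=\min\{1,\max\{0,\,q_j/\mu_j-y\}\}.$$

Let $b_j$ be its Bernstein polynomial of degree $\lceil\eta^{-2}\rceil$. That is, $b_j(y)$ is the expectation of $\theta_j$ at the average of that many independent $\pm1$ variables with mean $y$. The values of $b_j$ on $[-1,1]$ lie in $[0,1]$. Since $\theta_j$ is 1-Lipschitz, we have $|b_j-\theta_j|\le\eta$. We apply Lemma 2 to the summable function

$$H=k+1-\sum_jb_j(g_j/\mu_j),$$

which takes values in $[1,k+1]$ on $\mathcal A$. Let $\mathbf p$ be the resulting pair. We output $\mathbf p$ if $\Delta_j(\mathbf p)\ge q_j-\epsilon\mu_j/2$ for all $j$, and answer *no* otherwise. Since $\mu_j/2\le R_j((1+\epsilon)r)$, any pair that we output is correct.

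Now suppose that some pair with $D\le r$ satisfies all constraints. By Lemma 1(b), some member of $\mathcal A$ has $g_j\ge q_j-2\eta\mu_j$ for all $j$. At that member each $b_j$ is at most $3\eta$. At $\mathbf p$ we therefore have

$$\sum_jb_j\le3k\eta+(k+1)\eta\le5k\eta.$$

Each penalty at $\mathbf p$ is thus at most $6k\eta<1$. It follows that $g_j(\mathbf p)\ge q_j-6k\eta\mu_j$, and hence $\Delta_j(\mathbf p)\ge q_j-7k\eta\mu_j=q_j-\epsilon\mu_j/2$. So we do not answer *no*. □

The oracle is applied to auxiliary networks, which need not share the topology of the given one.

The next theorem shows that an oracle of this strength is needed. The search in its proof follows an argument of Aaronson and Arkhipov for the permanent [1].

**Theorem 4.** *For any fixed $\alpha\ge1$,* INFERENCE *is polynomial-time Turing reducible to estimating the range of the standard contrast within a factor $\alpha$. This holds for free, regular instances with one parameter, no evidence and no distance bound.*

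*Proof.* Let $a=\Pr(V=v)$ be the probability to be computed, and let $t\in[0,1]$ be rational. We add a binary root $S$ with $\Pr(S=\mathit{true})=X\in[\frac14,\frac34]$, and a binary variable $C$ with parents $S$ and $V$. If $S$ is true, then $C$ is true exactly when $V=v$. If $S$ is false, then $C$ is true with probability $t$. Now $\Pr(C=\mathit{true})=Xa+(1-X)t$, and the range equals $|a-t|/2$.

Suppose that $a$ is known to lie in an interval of length $\lambda$. We estimate the range for $O(\alpha^2)$ equally spaced values of $t$, one of which is within $\lambda/(4\alpha^2)$ of $a$. The value with the smallest estimate is then within $\lambda/4$ of $a$, which halves the interval. Since $a$ has a known denominator of polynomial length, polynomially many rounds determine it. □

## 6 Restricted problem variants

We now turn to instances for which more can be said. We first remove the oracle for networks of bounded treewidth and domain size. We then sharpen our results for the Euclidean distance, and finally show that several of our restrictions are necessary.

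### 6.1 Bounded topologies

Fix $w$, $z$ and $k$. We consider regular instances with at most $k$ contrasts, in which the moral graph has treewidth at most $w$ and each variable has at most $z$ values. Polytrees with at most $w$ parents per variable have such a moral graph.

From a tree decomposition [6] we obtain a rooted binary tree whose leaves are the $n$ CPTs. To do so, we attach each CPT to a bag that contains its variables, duplicate bags to make the tree binary, and remove redundant nodes. For a node $t$, let $\mathbf W_t$ be the set of variables occurring in the CPTs below $t$. Let $\mathbf S_t\subseteq\mathbf W_t$ consist of those that also occur in another CPT. Then $|\mathbf S_t|\le w+1$.

Each row forms a *block*, and so does the set of all rows below a node. We order the blocks by taking the single rows first and then the nodes from the leaves upwards. Let $T$ be the number of blocks in this sequence. In this section we put

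$$\eta=\epsilon/(6T),\qquad\gamma=\eta/24.$$

A *partial pair* $\sigma$ chooses a point of $P_\rho$ for each row of a block. A *completion* $\tau$ does so for all other rows, and $\sigma\tau$ is the resulting pair. We say that $\sigma'$ *can replace* $\sigma$ if, for every completion $\tau$,

- $e^{-\eta}\le B_j(\sigma'\tau)/B_j(\sigma\tau)\le e^\eta$ for all $j$, and
- $D(\sigma'\tau)\le e^\eta D(\sigma\tau)+\eta r$ whenever $D(\sigma\tau)\le2r$.

Let $\mathcal U$ be a set of partial pairs on a block. A subset $\mathcal L$ *represents* $\mathcal U$ if the following holds for every $\sigma\in\mathcal U$. There are $\sigma_0,\sigma_1,\ldots\in\mathcal L$ that can replace $\sigma$, and real coefficients $\alpha_i$ with $\sum_{i\ge1}|\alpha_i|\le\eta$, such that

$$N_j(\sigma\tau)=N_j(\sigma_0\tau)+\sum_{i\ge1}\alpha_iN_j(\sigma_i\tau)\quad\text{for all }j\text{ and }\tau.\tag{5}$$

The error term in (5) consists of values that are themselves attained, at nearly the same denominator and at hardly more distance. This is what will make the error relative.

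**Lemma 5.** *For each row, a set that represents $P_\rho$ can be computed in polynomial time.*

*Proof.* Write the points of $P_\rho$ as $(u,u')$, and let $\xi=\eta r\beta/(8z)$. For each positive entry $a$ and all $i\ge0$, we cut $P_\rho$ along the hyperplanes

$$u_a=\beta(1+\gamma)^i,\qquad u'_a=\beta(1+\gamma)^i,\qquad u_a-u'_a=\pm\xi(1+\gamma)^i.$$

This gives polynomially many closed cells. Within a cell, $u_a$ and $u'_a$ vary by a factor of at most $1+\gamma$. Their difference either stays in $[-\xi,\xi]$, or keeps its sign and varies by a factor of at most $1+\gamma$.

We claim that any point of a cell can replace any other. An assignment selects at most one entry from the row. The probability of each event therefore changes by a factor of at most $1+\gamma$, and $B_j$ by at most $(1+\gamma)^2$. Let $D$ be the distance before the replacement.

- The new Euclidean distance is at most $(1+\gamma)D+z\xi$.
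- By (1), each $\psi$ in the row grows by a factor of at most $(1+\gamma)^3$, or stays below $\xi/\beta$. By (2), the new Kullback-Leibler distance is at most $(1+\gamma)^4D+z\xi/\beta$.
- A row with an impossible parent configuration does not affect $D_{CD}$. For any other row, $D\le2r$ implies $|\phi|\le2r$ by (3). The integral form of $\phi$ then shows that it changes by at most $6\gamma r+2\xi/\beta$. The new distance is at most $D+12\gamma r+4\xi/\beta$.

Each of these bounds is at most $e^\eta D+\eta r$, which proves the claim.

Let $s=2z+1$, and let $Q$ be the least even integer with $Q\ge6s/\eta$. For each cell and each set of at most $s$ of its vertices, we include all convex combinations whose weights are multiples of $1/Q$. Since the dimension is fixed, this takes polynomial time.

Any point $\sigma$ of a cell is a convex combination $\sum\lambda_iv_i$ of at most $s$ vertices. Rounding the weights gives an included point $\sigma_0=\sum\lambda'_iv_i$ with $\sum|\lambda_i-\lambda'_i|\le s/Q$. Hence $\sum_{i,l}|\lambda_i\lambda_l-\lambda'_i\lambda'_l|\le2s/Q$. We now subtract the identities (4) for $\sigma$ and $\sigma_0$. This expresses $N_j(\sigma\tau)-N_j(\sigma_0\tau)$ in the values at the vertices and their midpoints, all of which are included. The coefficients do not depend on $j$ or $\tau$, and their absolute values sum to at most $6s/Q\le\eta$. □

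**Lemma 6.** *Let $\mathcal U$ be a list of rational partial pairs on the block of a node $t$. A subset that represents $\mathcal U$ can be computed in time polynomial in $L$, $1/\epsilon$ and the length of the list. Its cardinality is bounded by a polynomial in $L$ and $1/\epsilon$ alone.*

*Proof.* For an assignment $\upsilon$ to $\mathbf W_t$, let $\pi_{\mathbf x}(\upsilon)$ be the product of the entries that it selects from the CPTs below $t$. The *message* for a probability $\Pr_{\mathbf x}(\mathbf e)$ is a vector indexed by the assignments $\mathbf s$ to $\mathbf S_t$. Its coordinate $\mathbf s$ is the sum of $\pi_{\mathbf x}(\upsilon)$ over all $\upsilon$ that are consistent with $\mathbf s$ and $\mathbf e$. For a fixed completion, $\Pr_{\mathbf x}(\mathbf e)$ is a linear function of this message with nonnegative coefficients. The same holds for $\mathbf x'$.

Each contrast is built from four unconditional probabilities. Let $\mathbf m(\sigma)$ be the concatenation of all their messages, and let $\mathbf v(\sigma)=\mathbf m(\sigma)\otimes\mathbf m(\sigma)$. This vector has at most $d=(4kz^{w+1})^2$ coordinates. For fixed $\tau$, each $N_j(\sigma\tau)$ is a linear function of $\mathbf v(\sigma)$.

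*Labels.* The *level* of a number $y>0$ is $\lfloor\log_{1+\gamma}y\rfloor$; zero has a level of its own. We label $\sigma$ with the levels of the coordinates of $\mathbf m(\sigma)$. The nonzero coordinates lie in $[\beta^n,z^n]$, so only polynomially many levels occur. Equal labels imply the required bound on $B_j$. We extend the label according to the distance.

- For $D_E$, let $E$ be the contribution of the block to the squared distance. We add $\lfloor E/(\eta r)^2\rfloor$ to the label if $E\le4r^2$, and the symbol $\infty$ otherwise. Under any completion, equal finite labels give distances that differ by at most $\eta r$.

- For $D_{KL}$, we compute for each row of the block a rational $\tilde\kappa_\rho$ with $\gamma r/(2n)\le\tilde\kappa_\rho-\kappa_\rho\le\gamma r/n$. For each $\mathbf s$ we add the levels of
$$\sum_{\upsilon\sim\mathbf s}\pi_{\mathbf x}(\upsilon)\qquad\text{and}\qquad\sum_{\upsilon\sim\mathbf s}\pi_{\mathbf x}(\upsilon)\sum_{\rho\sim\upsilon}\tilde\kappa_\rho,$$
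where $\upsilon$ is consistent with $\mathbf s$ and $\rho$ ranges over the block. These numbers are zero or lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Substituting the $\tilde\kappa_\rho$ in (2) raises the distance by at most $\gamma r$. For a fixed completion, the result is a nonnegative linear combination of the displayed numbers. Equal labels therefore give $D(\sigma'\tau)\le(1+\gamma)(D(\sigma\tau)+\gamma r)$.

- For $D_{CD}$, consider each $\mathbf s$ of positive probability. Let $\Phi^+(\mathbf s)$ and $\Phi^-(\mathbf s)$ be the maximum and minimum of $\ln(\pi_{\mathbf x}(\upsilon)/\pi_{\mathbf x'}(\upsilon))$ over all $\upsilon\sim\mathbf s$ with $\pi_{\mathbf x}(\upsilon)>0$. Each such $\upsilon$ extends to an assignment in the support. By (3), we thus have $|\Phi^\pm(\mathbf s)|\le nD(\sigma\tau)$ for every $\tau$. For each of the numbers $\Phi^\pm(\mathbf s)/(\gamma r)$, we add to the label an integer within distance one of it. If one of these integers exceeds $2n/\gamma+1$ in absolute value, we add $\infty$ instead. The maximum in (2) is the maximum over $\mathbf s$ of $\Phi^+(\mathbf s)$ plus a term that depends only on $\mathbf s$ and $\tau$, and likewise for the minimum. Equal finite labels therefore give distances that differ by at most $4\gamma r$.

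If a label contains $\infty$, then every completion has $D>2r$, and the condition on the distance is vacuous. Partial pairs with the same label can thus always replace each other. There are polynomially many labels, and they can be computed by variable elimination.

*Selection.* Consider the members of $\mathcal U$ with a given label, and let their vectors $\mathbf v(\sigma)$ span a space of dimension $d'\le d$. By exhaustive search we choose members $\sigma_1,\dots,\sigma_{d'}$ whose vectors span a parallelepiped of maximum volume. By Cramer's rule, each $\mathbf v(\sigma)$ in the class has coordinates in $[-1,1]^{d'}$ with respect to this basis.

We divide this cube into boxes of side at most $\eta/d$. We keep $\sigma_1,\dots,\sigma_{d'}$, together with one member from each occupied box. If $\sigma_0$ is the member kept from the box of $\sigma$, then

$$\mathbf v(\sigma)=\mathbf v(\sigma_0)+\sum_{i=1}^{d'}\alpha_i\mathbf v(\sigma_i),\qquad|\alpha_i|\le\eta/d.$$

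Equation (5) follows by linearity. We have kept at most $d+\lceil2d/\eta\rceil^d$ members per label. □

The algorithm computes a list for each block in turn. For a single row it uses Lemma 5. For a leaf, it applies Lemma 6 to the product of the lists of the at most $z^w$ rows of the CPT. For an inner node, it applies Lemma 6 to the product of the lists of the two children. All partial pairs are composed of points from the lists of the rows, so their lengths remain polynomial. The total running time is therefore polynomial.

**Theorem 7.** *Fix bounds on the treewidth, the domain size and the number of contrasts. For a regular instance and any of the three distances, we can compute in polynomial time a list $\mathcal L$ of pairs with $D\le(1+\epsilon)r$ that has the following property. For every pair $\mathbf p$ with $D(\mathbf p)\le r$, there is a $\mathbf p'\in\mathcal L$ such that*

$$|\Delta_j(\mathbf p)-\Delta_j(\mathbf p')|\le\epsilon\max_{\mathcal L}|\Delta_j|\quad\text{for all }j.$$

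*Consequently,* APPROXIMATE ANALYSIS *and* APPROXIMATE TUNING *can be solved in polynomial time for these instances.*

*Proof.* Let $r_i=(1+4i\eta)r$, so that $r_T=(1+2\epsilon/3)r\le2r$. Let $\mathcal H_i$ be the set of pairs with $D\le r_i$ whose restrictions to the first $i$ blocks belong to the lists of those blocks. Put $M_{ij}=\sup_{\mathcal H_i}|\Delta_j|$. The set $\mathcal H_0$ consists of all pairs with $D\le r$.

Take $\sigma\tau\in\mathcal H_{i-1}$, where $\sigma$ is the restriction to the $i$-th block. Then $\sigma$ belongs to the set that the list of this block represents. Let $\sigma_0,\sigma_1,\ldots$ be as in (5).

All pairs $\sigma_l\tau$ belong to $\mathcal H_i$. Indeed, their distances are at most $e^\eta r_{i-1}+\eta r\le r_i$. An earlier block that is disjoint from the present one is left unchanged. Every other earlier block is contained in the present one, and $\sigma_l$ restricts to a member of its list by construction.

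Dividing (5) by $B_j(\sigma\tau)$ now gives

$$|\Delta_j(\sigma\tau)-\Delta_j(\sigma_0\tau)|\le(e^\eta-1+\eta e^\eta)M_{ij}\le3\eta M_{ij}.\tag{6}$$

In particular, $M_{i-1,j}\le(1+3\eta)M_{ij}$. Hence $M_{ij}\le e^{3\eta T}M_{Tj}\le2M_{Tj}$ for all $i$. Starting from any pair in $\mathcal H_0$, we apply (6) to the $T$ blocks in order. We arrive at a pair in $\mathcal H_T$, and each $\Delta_j$ has changed by at most $6\eta TM_{Tj}=\epsilon M_{Tj}$.

The set $\mathcal H_T$ is contained in the list of the root. We estimate the distance of each member of that list within $\epsilon r/6$, and keep those whose estimate is at most $(1+5\epsilon/6)r$. The resulting list $\mathcal L$ contains $\mathcal H_T$, and all its members have $D\le(1+\epsilon)r$. This proves the first statement.

For APPROXIMATE ANALYSIS, we return a member of $\mathcal L$ that maximizes $|\Delta|$. This is correct because $R(r)\le(1+\epsilon)\max_{\mathcal L}|\Delta|$. For APPROXIMATE TUNING, we return a member with $\Delta_j\ge q_j-\epsilon\max_{\mathcal L}|\Delta_j|$ for all $j$, and answer *no* if there is none. □

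Our two algorithms also apply to the problem of finding a smallest change, as posed in [9, 17].

**Corollary 8.** *Consider a regular, anchored instance with the standard contrast. Let $q>\Pr_{\mathbf x^0}(c\mid\mathbf e)$ be an attainable rational target, and let $r^*$ be the least distance at which it is attained. With an* INFERENCE *oracle, we can find in polynomial time a setting $\mathbf x$ at distance at most $(1+\epsilon)r^*$ such that*

$${\Pr}_{\mathbf x}(c\mid\mathbf e)\ge q-\epsilon R((1+\epsilon)r^*).$$

*For fixed treewidth and domain size, no oracle is needed.*

*Proof.* The required change in the output is at least $2^{-\mathrm{poly}}$, and so is the total variation distance between the two joint distributions. It follows that $r^*\ge r_0$ for a known $r_0=2^{-\mathrm{poly}}$. For $D_E$ this holds because the rows are affine functions of $\mathbf X$, with coefficients of polynomial length. For the other distances it follows from Pinsker's inequality and $D_{KL}\le D_{CD}$. All distances are also bounded from above by a polynomial.

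We solve APPROXIMATE TUNING with accuracy $\epsilon/3$ for $r=r_0(1+\epsilon/3)^i$, $i=0,1,\ldots$, until a pair is returned. This happens for some $r\le(1+\epsilon/3)r^*$, and $(1+\epsilon/3)^2\le1+\epsilon$. □

### 6.2 The Euclidean distance

For the standard contrast under $D_E$, we can dispense with either regularity or the slack in the distance. When parameters may vanish, we consider only settings with $\Pr(\mathbf e)>0$, and we assume that such a setting exists.

**Corollary 9.** *For free instances with the standard contrast and the Euclidean distance, the results on* APPROXIMATE ANALYSIS *in Theorems 3 and 7 hold without regularity. In particular, the quantity*

$$\sup_{\mathbf x}{\Pr}_{\mathbf x}(c\mid\mathbf e)-\inf_{\mathbf x}{\Pr}_{\mathbf x}(c\mid\mathbf e)$$

*has a fully polynomial approximation scheme for fixed treewidth and domain size. For general networks, approximating it within a factor $1-\epsilon$ is Turing equivalent to* INFERENCE.

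*Proof.* Consider a pair $\mathbf p$ with $D_E(\mathbf p)\le r$ and, by symmetry, $\Delta(\mathbf p)>0$. For the purpose of the argument, cut each $K_\rho$ by a grid of mesh $\epsilon r/(8L)$.

As a function of one row, the posterior is a quotient $A/B$ of affine functions with $0\le A\le B$. Its value is thus a weighted average of its values at those vertices of the row's cell where $B>0$. We can therefore move the rows of $\mathbf x$ to vertices of their cells, one at a time, without lowering the posterior. We move the rows of $\mathbf x'$ in the same way without raising it.

The resulting pair $\hat{\mathbf p}$ has polynomial length, and it satisfies $\Delta(\hat{\mathbf p})\ge\Delta(\mathbf p)$ and $D_E(\hat{\mathbf p})\le(1+\epsilon/4)r$. Its two evidence probabilities and its contrast are hence at least $2^{-\mathrm{poly}}$, with a polynomial that does not depend on $\mathbf p$.

By linear programming we find a point $\bar u_\rho\in K_\rho$ of maximal support. The maps $u\mapsto(1-\delta)u+\delta\bar u_\rho$ shrink the given instance to a regular one, and they do not increase $D_E$. For a suitable $\delta=2^{-\mathrm{poly}}$, they change the contrast of $\hat{\mathbf p}$ by at most $\epsilon\Delta(\hat{\mathbf p})/4$. It therefore suffices to solve the regular instance with bound $(1+\epsilon/4)r$ and accuracy $\epsilon/4$. The equivalence with INFERENCE then follows from Theorem 4. □

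**Corollary 10.** *For regular instances with the standard contrast and the Euclidean distance, the algorithms for* APPROXIMATE ANALYSIS *in Theorems 3 and 7 can be made to satisfy $D_E\le r$ exactly. The running time is then polynomial in $L$, $1/\epsilon$ and $1/\beta$.*

*Proof.* Let $(\mathbf x,\mathbf x')$ attain $R=R(r)$. Replace $\mathbf x$ by $(1-t)\mathbf x+t\mathbf x'$, which multiplies the distance by $1-t$. Write $N(t)/B(t)$ for the resulting contrast. For $0\le t\le\beta/(2n)$ we have

$$B(t)\le(1+t/\beta)^nB(0)\le(1+2nt/\beta)B(0)\le2B(0).$$

On this interval, $N(t)$ is thus a polynomial of degree at most $n$ that is bounded by $2RB(0)$ in absolute value. By Markov's inequality, a polynomial of degree $n$ that is bounded by $M$ on an interval of length $l$ has a derivative bounded by $2n^2M/l$ there. Hence $|N'(t)|\le8n^3RB(0)/\beta$, and

$$R((1-t)r)\ge(1-10n^3t/\beta)R.$$

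We choose $t=1/\lceil20n^3/(\epsilon\beta)\rceil$, and solve the instance with bound $(1-t)r$ and accuracy $t$. □

### 6.3 Limits of approximation

Our errors are measured against the largest change in either direction. The first part of the next theorem shows that the optimum in one prescribed direction cannot, in general, be approximated within any factor at the same cost. The other parts concern the constants in Theorem 7.

**Theorem 11.** *The following statements hold for regular instances without a distance bound.*

*(a) Deciding whether $\Pr_{\mathbf x}(c\mid\mathbf e_1)>\Pr_{\mathbf x}(c\mid\mathbf e_2)$ for some $\mathbf x$ is* NP$^{PP}$*-hard. It is* NP*-hard for polytrees with at most three values and two parents per variable.*

*(b) If the domain size is unbounded, then* APPROXIMATE ANALYSIS *is* NP*-hard for some fixed $\epsilon$, even for polytrees with at most two parents per variable.*

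*(c) If the number of constraints is unbounded, then* APPROXIMATE TUNING *is* NP*-hard for polynomially bounded $1/\epsilon$, even for binary networks without arcs.*

*Proof.* (a) Suppose that the priors of some binary roots range over $[0,1]$. Deciding whether $\max_{\mathbf x}\Pr_{\mathbf x}(v)\ge q$, for $q>0$, is NP$^{PP}$-hard in general [13, Corollary 2], and NP-hard for the stated polytrees [14, proof of Theorem 3].

The maximum is attained with all these priors in $\{0,1\}$. It is therefore a multiple of $1/Q$, where $Q$ is the product of the denominators of $q$ and the fixed entries. Shrinking the intervals by $1/(4nQ)$ at both ends makes the instance regular, and lowers the maximum by at most $1/(4Q)$.

We add the variables $S$ and $C$ from the proof of Theorem 4, now with $S$ uniform and $t=q-1/(2Q)$. This preserves the stated class of polytrees. For the evidence $S=\mathit{true}$ and $S=\mathit{false}$, the two posteriors of $C=\mathit{true}$ differ by $\Pr_{\mathbf x}(v)-t$. This difference can be made positive exactly when the original instance has a solution.

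(b) We use the polytree that is built from a formula in [13, Section 6.1], with the output true exactly when the switch variable is true and the randomly selected clause is satisfied. Its range equals the largest fraction of clauses that can be satisfied together. Approximating this fraction within some constant factor is NP-hard [21]. The reduction in Corollary 9 makes the instance regular without changing its graph.

(c) Given a formula with $k$ clauses, we create a binary root for each of its variables. We let each prior range over $[\epsilon,1-\epsilon]$, where $\epsilon=1/(3k)$. Let $\mathbf c_j$ be the instantiation that falsifies clause $j$. We require $1-\Pr_{\mathbf x}(\mathbf c_j)\ge1-\epsilon$; the left-hand side is a contrast, since the empty instantiation has probability one.

A satisfying assignment gives a setting that meets all constraints. Conversely, under any setting that is returned, each clause is false with probability at most $2\epsilon$. Since $2\epsilon k<1$, the formula is then satisfiable. □

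## 7 Conclusion

We have shown that the search over parameters, which makes exact sensitivity analysis NP$^{PP}$-hard, costs no more than inference once the error is measured against the range of the output. For fixed treewidth, domain size and number of constraints, a list of polynomially many pairs of settings reproduces all attainable effects to this accuracy. Both results assume that varied probabilities stay positive, and allow a slack of $1+\epsilon$ in the distance. Under these conditions, approximate tuning does not require a bound on the number of parameters.

The degree of the polynomial in Theorem 7 grows rapidly with the treewidth, and we make no claim about practical running times. For the analysis of the standard contrast under the Euclidean distance, we could remove the positivity assumption in free instances, and the slack at a cost polynomial in $1/\beta$. Whether either can be removed for the Kullback-Leibler and Chan-Darwiche distances remains open.
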